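\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\LL}{\mathbb{L}^2}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Var}{\operatorname{Var}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{Short proofs of the minimax bounds for Functional Principal Components of smooth processes observed on a grid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bourarach, Picard, Rivoirard and Roche consider the estimation of the $\ell$-th covariance eigenfunction from $n$ noisy curves sampled at $p$ equispaced points. Their main result is a minimax lower bound of order $\delta_\ell n^{-1}+p^{-2\alpha}$ over $\alpha$-H\"older kernels with relative inverse eigengap at most $\delta_\ell$, accompanied by an upper bound for a Coiflet estimator. We prove the lower bound in a few lines, from Bessel's inequality and Fatou's lemma. The argument gives the exact minimax risk over their class, which turns out not to depend on $n$ or $p$. We therefore give a second short proof, valid on a subclass with fixed spectrum, in which one plane rotation produces both terms with an absolute constant. The upper bound follows from a pointwise bias--variance computation, once the boundary correction is specified. On the subclass, the two bounds match in $n$ and $p$ for every $\alpha>0$.
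\end{abstract}

\section{Introduction}\label{sec:intro}

Functional Principal Component Analysis summarizes a sample of random curves by the leading eigenfunctions of their covariance operator. When $n$ curves are recorded with noise at the same $p$ points, two things limit the accuracy: the sample is finite, and nothing is seen between the points. For the mean of $\alpha$-smooth curves, Cai and Yuan \cite{CY11} showed that these limitations cost $n^{-1}$ and $p^{-2\alpha}$ respectively. Belhakem et al.\ \cite{BPRR25} found the same rate for the leading eigenfunctions of rough processes.

Bourarach, Picard, Rivoirard and Roche \cite{BPRR26} treat every smoothness $\alpha>0$ and every index $\ell$. In the notation of Section~\ref{sec:model}, their Theorem~2 states that, if $\ell+1<p/2$ and $p\ge\max\{4,(2+\sqrt2)^{1/(2\alpha)}\}$,
\begin{equation}\label{eq:LB}
\inf_{\widehat\psi}\ \sup_{P_X\in\cP(\alpha,L,\delta_\ell)}\E\|\widehat\psi-\psi_\ell\|^2\ \ge\ \frac{c_\sigma\delta_\ell}{n}+\frac{c_\ell}{p^{2\alpha}},
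\end{equation}
with $c_\sigma$ free of $\ell$ and $c_\ell$ free of $\sigma$. Their Theorem~4 bounds the risk of a Coiflet estimator by
\begin{equation}\label{eq:UB}
\eta_\ell\Big(\frac{C_{\sigma,M}}{n}+C_{\phi,\alpha}\frac{L^2}{p^{2\alpha}}\Big).
\end{equation}
Their proof of \eqref{eq:LB} uses a separate pair of hypotheses for each term. It computes a Hellinger affinity from determinants of $p\times p$ matrices, and tunes an angle and two spectra through coupled quadratic equations. Their proof of \eqref{eq:UB} combines a bivariate wavelet approximation theorem with a quadrature lemma.

Two later papers are closely related. Holzmann and Wilk \cite{HW26}, building on \cite{BH24}, obtain optimal rates on a common grid in the supremum norm, under an absolute eigengap. Their lower bound is asymptotic and concerns a larger loss, so it does not imply \eqref{eq:LB}. Yan and Yao \cite{YY26} determine the dependence on a growing index $\ell$, for random designs.

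The purpose of this note is to prove \eqref{eq:LB} and \eqref{eq:UB} as simply as we can. No result of \cite{BPRR26} is used. Our contributions are the following.
\begin{enumerate}
\item We prove \eqref{eq:LB} without any test, divergence or derivative estimate (Theorem~\ref{thm:exact}). The proof shows more: the minimax risk over $\cP(\alpha,L,\delta_\ell)$ equals $2$ for all $n$ and $p$. To our knowledge this has not been noticed. The other two lower bounds of \cite{BPRR26} follow at the same time.
\item Since that class admits no rate of convergence, we also prove \eqref{eq:LB} on a subclass whose spectrum is fixed independently of $n$ and $p$ (Theorem~\ref{thm:fixed}). Both terms come from one construction, and the only matrix computation is a $2\times2$ trace.
\item We prove the upper bound from Taylor's formula in one variable (Theorem~\ref{thm:upper}). The boundary correction, left unspecified in \cite{BPRR26}, is made explicit. Remark~\ref{rem:boundary} lists the resulting differences with \eqref{eq:UB}.
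\end{enumerate}

Several of the devices are borrowed. Perturbations that vanish on the grid appear in \cite{CY11,BPRR25,HW26}, and \cite{BPRR26} uses a sine wave for this purpose. Rotating two neighbouring eigenvectors is standard \cite{LCPC21,BPRR26,YY26}; see \cite{Wah20} for finer bounds based on rotations. Passing from the samples to the coefficients of the curves is also done in \cite{Pool26}. Estimators with polynomial-reproducing weights are analysed in \cite[Section~1.6]{Tsy09} and, for covariance kernels, in \cite{BH24}.

\paragraph{Outline of the paper.} Section~\ref{sec:model} fixes the setting. Sections~\ref{sec:lower} and~\ref{sec:upper} state and discuss the lower and upper bounds. All proofs are in Appendix~\ref{sec:proofs}.

\paragraph{Notation:} We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\LL([0,1])$ or $\LL([0,1]^2)$, and $\|\cdot\|_{\mathcal L}$ for the operator norm. Throughout, $\alpha=m+\beta$ with $m\ge0$ an integer and $\beta\in(0,1]$, and
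\[
[f]_\alpha=\sup_{s\ne s'}\frac{|f^{(m)}(s)-f^{(m)}(s')|}{|s-s'|^\beta}.
\]
The functions $e_k(t)=\sqrt2\sin(\pi kt)$, $k\ge1$, are orthonormal on $[0,1]$. The variables $\xi_1,\xi_2,\dots$ are independent and standard normal.

\section{Model and regularity classes}\label{sec:model}

Let $X_1,\dots,X_n$ be independent copies of a centered process $X$ on $[0,1]$, with law $P_X$ and continuous covariance kernel $K(s,t)=\E[X(s)X(t)]$. The data are
\[
Y_{ij}=X_i(t_j)+\varepsilon_{ij},\qquad t_j=j/p,\qquad 1\le i\le n,\quad 0\le j\le p-1,
\]
where the $\varepsilon_{ij}$ are i.i.d.\ $\mathcal N(0,\sigma^2)$ and independent of the curves. The integral operator $\Gamma$ with kernel $K$ has eigenvalues $\lambda_1\ge\lambda_2\ge\dots\ge0$ and orthonormal eigenfunctions $\psi_1,\psi_2,\dots$ As in the constructions of \cite{BPRR26}, it may have finite rank. Put
\[
r_\ell=\max_{k\ge1,\ |k-\ell|=1}\frac{\lambda_\ell\lambda_k}{(\lambda_\ell-\lambda_k)^2},
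\qquad
\eta_\ell=\max_{k\ge1,\ |k-\ell|=1}\frac{1}{(\lambda_\ell-\lambda_k)^2},
\]
both being infinite if a denominator vanishes.

The class $\cP(\alpha,L)$ consists of the laws whose kernel is $m$ times differentiable and satisfies $[K(\cdot,t)]_\alpha\le L$ for all $t$. Its subclass $\cP(\alpha,L,\delta_\ell)$ is defined by $r_\ell\le\delta_\ell$.

An eigenfunction has no preferred sign, so we use the pseudo-distance
\[
\rho(f,g)=\min\{\|f-g\|,\|f+g\|\}
\]
and the minimax risk
\[
\cR_\ell(\mathcal C)=\inf_{\widehat\psi}\ \sup_{P_X\in\mathcal C}\E\,\rho(\widehat\psi,\psi_\ell)^2 .
\]
Following \cite{BPRR26}, the infimum runs over estimators of unit norm. A lower bound for $\rho$ is also one for $\|\widehat\psi-\psi_\ell\|$, whatever sign is given to $\psi_\ell$. The sign-aligned loss in \eqref{eq:UB} is $\rho^2$.

\section{Minimax lower bounds}\label{sec:lower}

\subsection{The exact risk under a relative eigengap condition}

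\begin{thm}[Exact minimax risk]\label{thm:exact}
For all integers $n,p,\ell\ge1$, all $\alpha,L,\delta_\ell>0$ and all $\sigma\ge0$,
\[
\cR_\ell\big(\cP(\alpha,L,\delta_\ell)\big)=2 .
\]
If estimators of arbitrary norm are allowed, the value is $1$. Moreover,
\[
\inf_{\widehat\lambda}\ \sup_{P_X\in\cP(\alpha,L,\delta_\ell)}\E\Big(\frac{\widehat\lambda-\lambda_\ell}{\lambda_\ell}\Big)^2=1 .
\]
\end{thm}

The proof is in Subsection~\ref{sub:exact}. Under either convention on the norm, the eigenfunction risk is at least
\[
\frac12\min\Big(1,\frac{\delta_\ell}{n}\Big)+\frac{1}{2p^{2\alpha}} .
\]
This is \eqref{eq:LB}, with no restriction on $p$ or $\ell$. One can take $c_\sigma=c_\ell=1/2$ when $\delta_\ell\le n$, and $c_\sigma=1/(2\max(1,\delta_\ell))$ in every case. Since the risk is bounded, no constant free of $\delta_\ell$ can serve for all values of $\delta_\ell/n$.

As $\cP(\alpha,L,\delta_\ell)\subset\cP(\alpha,L)$, the theorem also contains the inconsistency result of \cite[Theorem~1]{BPRR26} and the eigenvalue bound of order $n^{-1}+p^{-4\alpha}$ of \cite[Theorem~3]{BPRR26}.

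The reason behind the result is that $r_\ell$ does not change when $X$ is multiplied by a constant. A rapidly oscillating process therefore enters the class as soon as its amplitude is small enough. This does not contradict \eqref{eq:UB}, because $\eta_\ell$ is unbounded on the class.

\subsection{Lower bound for a fixed spectrum}

One may ask whether \eqref{eq:LB} survives when vanishing amplitudes are forbidden. It does. Fix numbers $\lambda_1>\dots>\lambda_{\ell+1}>0$ such that
\begin{equation}\label{eq:budget}
9\,\big(\pi(\ell+1)\big)^\alpha\sum_{j=1}^{\ell+1}\lambda_j\le L .
\end{equation}
Let $\cQ$ be the set of laws in $\cP(\alpha,L)$ that have exactly these nonzero eigenvalues and satisfy $\sup_t\E X(t)^4\le L^2$.

\begin{thm}[Lower bound with known eigenvalues]\label{thm:fixed}
For all $n\ge1$, $p>\ell+1$ and $\sigma\ge0$,
\[
\cR_\ell(\cQ)\ \ge\ \frac1{12}\left\{\min\Big(1,\frac{r_\ell}{n}\Big)+\Big(\frac{\ell}{p}\Big)^{2\alpha}\right\}.
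\]
The same holds for estimators of arbitrary norm.
\end{thm}

The proof is in Subsection~\ref{sub:fixed}. Given $\delta_\ell$, let $q\in(0,1)$ solve
\begin{equation}\label{eq:q}
\frac{q}{(1-q)^2}=\delta_\ell .
\end{equation}
The spectrum $\lambda_j=aq^j$, $1\le j\le\ell+1$, has $r_\ell=\delta_\ell$ for every $a>0$. It satisfies \eqref{eq:budget} for some $a$ depending only on $\alpha,L,\ell,\delta_\ell$. Then $\cQ\subset\cP(\alpha,L,\delta_\ell)$, and Theorem~\ref{thm:fixed} gives a second, independent proof of \eqref{eq:LB}.

\section{Estimation of eigenfunctions and minimax upper bounds}\label{sec:upper}

\subsection{The estimator}\label{sub:estimator}

As in \cite{BPRR26}, $\sigma$ is known. Given measurable functions $w_0,\dots,w_{p-1}$ on $[0,1]$, set
\begin{equation}\label{eq:Khat}
S_{jk}=\frac1n\sum_{i=1}^nY_{ij}Y_{ik}-\sigma^21_{\{j=k\}},
\qquad
\widehat K(s,t)=\sum_{j,k}S_{jk}\,w_j(s)w_k(t).
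\end{equation}
Let $\widehat\Gamma$ be the operator with kernel $\widehat K$. Let $\widehat\lambda_\ell$ be its $\ell$-th largest eigenvalue, zero being counted with infinite multiplicity, and let $\widehat\psi_\ell$ be an associated unit eigenfunction.

We call the weights \emph{admissible of degree $d$, with constant $B\ge1$}, if for almost every $t\in[0,1]$:
\begin{itemize}
\item[(W1)] $\sum_jw_j(t)P(t_j)=P(t)$ for every polynomial $P$ of degree at most $d$;
\item[(W2)] $\sum_j|w_j(t)|\le B$, and $w_j(t)=0$ whenever $|t-t_j|>B/p$.
\end{itemize}

\textbf{Lagrange weights.} If $p\ge d+1$, interpolate at the $d+1$ grid points nearest to $t$. They lie within $(d+1)/p$ of $t$, so each Lagrange coefficient is at most $(d+1)^d$ in absolute value. These weights are admissible with $B=(d+1)^{d+1}$.

\textbf{Coiflet weights.} A Coiflet system of order $N$ \cite{Dau92} is an orthonormal wavelet system whose scaling function $\phi$ and wavelet $\omega$ are bounded, compactly supported and satisfy
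\begin{equation}\label{eq:moments}
\int_\R x^r\phi(x)\,dx=1_{\{r=0\}},\qquad \int_\R x^r\omega(x)\,dx=0,\qquad 0\le r\le N.
\end{equation}
Put $d=\min(N,p-1)$. Extend a vector $(y_0,\dots,y_{p-1})$ to indices $k<0$ by the polynomial of degree at most $d$ through its first $d+1$ entries. Extend it to $k\ge p$ in the same way from its last $d+1$ entries. This is a classical boundary treatment, see for instance \cite{WA97}. Define the weights by the identity
\begin{equation}\label{eq:coif}
\sum_{j=0}^{p-1}y_jw_j(t)=\sum_{k\in\Z}y_k\,\phi(pt-k).
\end{equation}
Apart from at most $d+1$ indices at each end, $w_j(t)=\phi(pt-j)$. For dyadic $p$, \eqref{eq:Khat} is thus the estimator of \cite{BPRR26} with this boundary correction. By Lemma~\ref{lem:coif}, the weights are admissible of degree $d$, with $B$ depending only on the Coiflet system.

\subsection{Upper bound for eigenfunction estimation}

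\begin{thm}[Upper bound]\label{thm:upper}
Let the weights be admissible of degree $d$ with constant $B$, and let $0<\alpha\le d+1$. If $P_X\in\cP(\alpha,L)$, $\eta_\ell<\infty$ and $\sup_t\E X(t)^4\le M$, then
\[
\E\,\rho(\widehat\psi_\ell,\psi_\ell)^2\ \le\ \eta_\ell\left(\frac{64\,\kappa\,(M+3\sigma^4)}{n}+32B^{4+2\alpha}\frac{L^2}{p^{2\alpha}}\right)
\]
with $\kappa=B^4$. For the Coiflet weights this applies whenever $\alpha\le\min(N+1,p)$, and one may also take $\kappa=(1+B^3/p)^2$.
\end{thm}

The proof is in Subsection~\ref{sub:upper}. On $\cQ$ the quantity $\eta_\ell$ is constant. Theorem~\ref{thm:fixed} and Theorem~\ref{thm:upper}, applied with Lagrange weights of degree $m$, therefore give
\[
c\,(n^{-1}+p^{-2\alpha})\le\cR_\ell(\cQ)\le C\,(n^{-1}+p^{-2\alpha}),\qquad n\ge1,\quad p\ge\max(\ell+2,\alpha),
\]
with $c,C>0$ independent of $n$ and $p$.

\begin{rem}\label{rem:boundary}
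Theorem~\ref{thm:upper} differs from the printed form of \eqref{eq:UB} only through the boundary. The following points are checked in Subsection~\ref{sub:remark}.
\begin{enumerate}
\item[(a)] Some correction is necessary. With the uncorrected weights $\phi(pt-j)$ and $N\ge1$, the bound \eqref{eq:UB} fails for all large $p$.
\item[(b)] The condition $p\ge\alpha$ is necessary, whatever the estimator.
\item[(c)] The factor $\kappa=(1+B^3/p)^2$, which is at most $4$ once $p\ge B^3$, comes from the extrapolation. Suppose that $K$ extends to a kernel that is $1$-periodic in each variable and satisfies the H\"older condition on $\R$. Then the periodized Coiflet basis can be used instead, and the theorem holds with $\kappa=1$ for all $p\ge1$ and $\alpha\le N+1$.
\end{enumerate}
\end{rem}

\section*{Conclusion and perspectives}

The lower bound of \cite{BPRR26} has a very short proof because their class contains processes that the grid does not see at all. Once the spectrum is fixed, $n^{-1}+p^{-2\alpha}$ is the true minimax rate. Its two terms correspond to turning $\psi_\ell$ towards a neighbouring eigenfunction and towards a function that vanishes on the grid. As in \cite{BPRR26}, the lower bound involves $r_\ell$ and the upper bound involves $\eta_\ell$. We do not determine the sharp dependence on the spectrum.

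\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:exact}}\label{sub:exact}

Let $q$ be given by \eqref{eq:q}. For an integer $k\ge1$ and $a>0$, consider
\[
X=\sum_{j=1}^{\ell+1}\sqrt{aq^j}\,\xi_j\,e_{jkp}.
\]
Then $\lambda_\ell=aq^\ell$, $\psi_\ell=e_{\ell kp}$ and $r_\ell=\delta_\ell$. The kernel is $a$ times a $C^\infty$ function. Hence, for each $k$, the law of $X$ belongs to $\cP(\alpha,L,\delta_\ell)$ for all small enough $a$.

All these processes vanish on the grid. The data are thus the noise variables $\varepsilon_{ij}$, and an estimator $\widehat\psi$ is the same random function for every $k$ and $a$. By Bessel's inequality,
\[
\rho(\widehat\psi,e_{\ell kp})^2=1+\|\widehat\psi\|^2-2|\langle\widehat\psi,e_{\ell kp}\rangle|\ \longrightarrow\ 1+\|\widehat\psi\|^2\qquad(k\to\infty).
\]
By Fatou's lemma, the maximal risk of $\widehat\psi$ is at least $1+\E\|\widehat\psi\|^2$. This is $2$ for unit-norm estimators and at least $1$ in general. Conversely, $\rho^2\le2$ between unit vectors, and $\widehat\psi=0$ has risk $1$.

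For the eigenvalue, keep $k=1$ and let $a\to0$. The loss $(\widehat\lambda/(aq^\ell)-1)^2$ tends to $1$ if $\widehat\lambda=0$ and to $+\infty$ otherwise. By Fatou's lemma the maximal risk is at least $1$, and $\widehat\lambda=0$ attains this value. \qed

\subsection{Proof of Theorem~\ref{thm:fixed}}\label{sub:fixed}

\textbf{The two hypotheses.} Take an index $k\ne\ell$ and an angle $\theta\in(0,\pi/6]$ such that $u=\sin\theta$ satisfies $uk^\alpha\le(\ell+1)^\alpha/2$. Let $U_\pm$ rotate the plane spanned by $e_\ell,e_k$ through the angle $\pm\theta$ and fix its orthogonal complement. Set
\[
X^\pm=\sum_{j=1}^{\ell+1}\sqrt{\lambda_j}\,\xi_j\,U_\pm e_j .
\]
Both processes have the prescribed spectrum. Their $\ell$-th eigenfunctions are $\psi^\pm=(\cos\theta)e_\ell\pm ue_k$, so that $\rho(\psi^+,\psi^-)=2u$.

The inequality $\min(2,x)\le2x^\beta$ gives $[e_i]_\alpha\le2\sqrt2(\pi i)^\alpha$. Each $U_\pm e_j$ is either $e_j$ or of the form $(\cos\theta)e_j\pm ue_i$ with $\{i,j\}=\{k,\ell\}$. Hence, for $j\le\ell+1$,
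\[
\|U_\pm e_j\|_\infty\le\frac3{\sqrt2},\qquad [U_\pm e_j]_\alpha\le3\sqrt2\,\big(\pi(\ell+1)\big)^\alpha .
\]
By \eqref{eq:budget}, the kernels satisfy $[K^\pm(\cdot,t)]_\alpha\le L$ and $K^\pm(t,t)\le L/2$. In particular $\E X^\pm(t)^4=3K^\pm(t,t)^2\le L^2$, and both laws are in $\cQ$.

We now apply Le Cam's two-point argument. Let $f_\pm$ be the densities of the data with respect to a common dominating measure, and let $\TV=1-\int\min(f_+,f_-)$ be their total variation distance. For any estimator, $\rho(\widehat\psi,\psi^+)+\rho(\widehat\psi,\psi^-)\ge2u$, so
\begin{equation}\label{eq:lecam}
\max_\pm\E_\pm\rho(\widehat\psi,\psi^\pm)^2
\ge\frac12\int\big(\rho(\widehat\psi,\psi^+)^2+\rho(\widehat\psi,\psi^-)^2\big)\min(f_+,f_-)
\ge u^2(1-\TV).
\end{equation}

\textbf{The grid term.} Take $k=p$ and $u=\frac12(\ell/p)^\alpha$. Since $p>\ell+1$, we have $X^+-X^-=2u\sqrt{\lambda_\ell}\,\xi_\ell\,e_p$, which vanishes on the grid. So $\TV=0$, and \eqref{eq:lecam} gives
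\[
4\,\cR_\ell(\cQ)\ge(\ell/p)^{2\alpha}.
\]

\textbf{The sampling term.} Take the neighbour $k$ of $\ell$ that attains the maximum in $r_\ell$, and $u=\frac12\min(1,\sqrt{r_\ell/n})$. Under both hypotheses, the data are the same function of the independent noise and of the coordinates of the $n$ curves on $e_1,\dots,e_{\ell+1}$. So $\TV$ is at most the total variation distance between the two laws of these coordinates.

Only the coordinates $\ell$ and $k$ differ in law, and they are independent of the others. In a suitable orthonormal basis of their plane, the two covariance matrices are $\Lambda=\operatorname{diag}(\lambda_\ell,\lambda_k)$ and $R\Lambda R^\top$, where $R$ is the rotation through $2\theta$. The determinants are equal, so the Kullback--Leibler divergence between the two Gaussian samples is
\[
\KL=\frac n2\big(\operatorname{tr}(\Lambda^{-1}R\Lambda R^\top)-2\big)
=\frac n2\sin^2(2\theta)\Big(\frac{\lambda_\ell}{\lambda_k}+\frac{\lambda_k}{\lambda_\ell}-2\Big)
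\le\frac{2nu^2}{r_\ell}\le\frac12 .
\]
Pinsker's inequality $\TV\le\sqrt{\KL/2}$ \cite[Lemma~2.5]{Tsy09} yields $\TV\le1/2$, and \eqref{eq:lecam} gives
\[
8\,\cR_\ell(\cQ)\ge\min(1,r_\ell/n).
\]
Adding the two bounds proves the theorem. The norm of $\widehat\psi$ played no role. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sub:upper}

Pointwise statements below hold for almost all $s$ and $t$.

\textbf{Bias.} Write $Tf(t)=\sum_jw_j(t)f(t_j)$. Let $P$ be the Taylor polynomial of $f$ at $t$ of degree $m\le d$, so that $|f(x)-P(x)|\le[f]_\alpha|x-t|^\alpha$. By (W1) and (W2),
\[
|Tf(t)-f(t)|=|T(f-P)(t)|\le B\,(B/p)^\alpha[f]_\alpha .
\]
Since $\E S_{jk}=K(t_j,t_k)$,
\[
\E\widehat K(s,t)-K(s,t)=\sum_kw_k(t)\Big\{T[K(\cdot,t_k)](s)-K(s,t_k)\Big\}+\Big\{T[K(s,\cdot)](t)-K(s,t)\Big\}.
\]
As $K$ is symmetric, every term in braces is at most $B^{1+\alpha}Lp^{-\alpha}$ in absolute value. The absolute bias is therefore at most $2B^{2+\alpha}Lp^{-\alpha}$.

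\textbf{Variance.} Put $v=8(M+3\sigma^4)$. By the Cauchy--Schwarz inequality, $\Var S_{jk}\le\max_i\E Y_{1i}^4/n\le v/n$. The triangle inequality for standard deviations and (W2) give $\Var\widehat K(s,t)\le B^4v/n$. Integrating over the square, we obtain, with $\kappa=B^4$,
\begin{equation}\label{eq:mse}
\E\|\widehat\Gamma-\Gamma\|_{\mathcal L}^2\le\E\|\widehat K-K\|^2\le\frac{\kappa v}{n}+4B^{4+2\alpha}\frac{L^2}{p^{2\alpha}}.
\end{equation}
For the Coiflet weights, Lemma~\ref{lem:coif} allows $\kappa=(1+B^3/p)^2$ as well.

\textbf{From the operator to the eigenfunction.} This step is the classical inequality of \cite[Lemma~4.3]{Bos00}, whose short proof we include (see also \cite{YWS15}). Let $\Delta=\|\widehat\Gamma-\Gamma\|_{\mathcal L}$. The min--max formula for eigenvalues gives $|\widehat\lambda_\ell-\lambda_\ell|\le\Delta$, so $\|(\Gamma-\lambda_\ell)\widehat\psi_\ell\|\le2\Delta$. On the orthogonal complement of $\psi_\ell$, the spectrum of $\Gamma$ is at distance at least $\eta_\ell^{-1/2}$ from $\lambda_\ell$. Hence
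\[
\rho(\widehat\psi_\ell,\psi_\ell)^2\le2\big(1-\langle\widehat\psi_\ell,\psi_\ell\rangle^2\big)\le2\eta_\ell\|(\Gamma-\lambda_\ell)\widehat\psi_\ell\|^2\le8\eta_\ell\Delta^2 .
\]
Taking expectations and using \eqref{eq:mse} concludes the proof. \qed

\subsection{A technical lemma}\label{sub:lemma}

The following lemma is needed only for the Coiflet weights.

\begin{lem}\label{lem:coif}
The weights \eqref{eq:coif} are admissible of degree $d=\min(N,p-1)$, with a constant $B$ depending only on the Coiflet system. If $\Var S_{jk}\le v/n$ for all $j,k$, then $\E\|\widehat K-\E\widehat K\|^2\le(1+B^3/p)^2\,v/n$.
\end{lem}

\begin{proof}
Let $\phi$ and $\omega$ vanish outside $[-A,A]$, with $A$ a positive integer. Let $P$ be a polynomial of degree at most $N$, let $I$ be a bounded interval, and let $I'$ be its closed $2A$-neighbourhood. Expand $P1_{I'}$ in the orthonormal basis of $\LL(\R)$ formed by the $\phi(\cdot-k)$ and the $2^{i/2}\omega(2^i\cdot-k)$, $i\ge0$, $k\in\Z$. A basis function whose support meets $I$ is supported in $I'$. By \eqref{eq:moments}, its coefficient is $P(k)$ if it is $\phi(\cdot-k)$, and $0$ if it is a wavelet. Thus
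\[
\sum_{k\in\Z}P(k)\phi(x-k)=P(x)\quad\text{for almost every }x\in\R .
\]
The extrapolation is exact on polynomials of degree at most $d$, so (W1) follows.

For $t\in[0,1]$, at most $2A+1$ indices $k$ contribute to \eqref{eq:coif}. They satisfy $|pt-k|\le A$, and so $-A\le k\le p+A$. Put $D=A+N+1$. By Lagrange's formula, each such $y_k$ is a combination of at most $N+1$ original entries $y_j$ with $|j-k|\le D$, and the coefficients are bounded by $D^N$. Hence (W2) holds with
\[
B=\max\big\{A+D,\ (2A+1)(N+1)D^N\max(1,\|\phi\|_\infty)\big\}.
\]

Finally, extrapolate $S$ in each index to the range $[-A,p+A]$. Then $\Var S_{jk}\le b_j^2b_k^2\,v/n$, where $b_j=1$ for the $p$ original indices and $b_j=B$ for the $2A+1\le B$ others. The functions $\sqrt p\,\phi(p\,\cdot-k)$ are orthonormal on $\R$. Bounding the norm on $[0,1]^2$ by the norm on $\R^2$, we get
\[
\E\|\widehat K-\E\widehat K\|^2\le\frac1{p^2}\sum_{j,k=-A}^{p+A}\Var S_{jk}\le\Big(1+\frac{B^3}p\Big)^2\frac vn .\qedhere
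\]
\end{proof}

\subsection{Justification of Remark~\ref{rem:boundary}}\label{sub:remark}

(a) The constant process $X=\xi_1$ belongs to $\cP(\alpha,L)$ for every $L>0$. Let $p>2A$ and $G(x)=\sum_{k=0}^{p-1}\phi(x-k)$, so that $G=1$ on $(A,p-A)$. With uncorrected weights, $\widehat K(s,t)$ tends to $G(ps)G(pt)$ as $n\to\infty$. Letting also $L\to0$, the bound \eqref{eq:UB} with $\ell=1$ would force $G=1$ on $[0,p]$. Then $\phi(x)-\phi(x-p)=G(x)-G(x-1)=0$ on $[1,p]$. The two terms on the left have disjoint supports, so $\phi$ vanishes outside $[0,1]$. Thus $\phi=1_{[0,1]}$, whose first moment is not zero.

(b) If $p<\alpha$, the polynomial $g(t)=\prod_j(t-t_j)$ has degree $p\le m$. The processes $\xi_1$ and $\xi_1(1+g)$ then belong to $\cP(\alpha,L)$ for every $L>0$. They generate the same data, and their first eigenfunctions are not proportional. No estimator can satisfy \eqref{eq:UB} for both as $n\to\infty$ and $L\to0$.

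(c) Periodizing the basis amounts to extending $S$ periodically in each index and summing over $j,k\in\Z$ in \eqref{eq:Khat}, with $w_j(t)=\phi(pt-j)$ and $t_j=j/p$. We still have $\E S_{jk}=K(t_j,t_k)$. Properties (W1) and (W2) hold with degree $N$ by the proof of Lemma~\ref{lem:coif}, so the bias bound is unchanged. The periodizations of $\sqrt p\,\phi(p\,\cdot-j)$, $0\le j<p$, are orthonormal on $[0,1]$. Parseval's identity then gives $\E\|\widehat K-\E\widehat K\|^2=p^{-2}\sum_{j,k=0}^{p-1}\Var S_{jk}\le v/n$.

\end{document}
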